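# Learning in Games with Information of Unknown Age: The Exact Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents play a finite game with payoffs in $[0,1]$. Each observes only its own actions and random gains, and the gains depend on aged copies of the other agents' mixed strategies. The ages are unknown and may be unbounded, but copies arrive in order and each is eventually replaced. We determine the threshold $\varepsilon$ above which a learning rule can guarantee an $\varepsilon$-Nash equilibrium, with probability one, in every game and under every such pattern of ages. For two agents the threshold is exactly $1/8$, whatever the number of actions. For $N$ agents whose copies are refreshed simultaneously, it is $\frac12-(\frac12+o(1))\sqrt{\ln N/N}$. The lower bounds allow arbitrary memory and private randomization. The upper bounds rest on a fixed point theorem: in every two-agent game, and for every $\varepsilon>1/8$, a finite sequence of simultaneous $\varepsilon$-best replies leads from any starting point to an exact equilibrium.

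## 1 Introduction

An agent in a distributed system reacts to what the others were doing some time ago. If it reacts strongly, the system may oscillate. If it reacts weakly, the system may settle far from equilibrium. Billard [1994] exhibited this conflict for learning automata in two-level games. He estimated the delay at which oscillations begin, and found that the reward and penalty settings that postpone them also degrade the equilibrium. He identified this as the fundamental difficulty of learning from delayed information.

His analysis concerns one learning scheme and a few games. It leaves open whether a better scheme would escape the conflict and, if not, how much accuracy must be given up. We answer both questions for all finite games and all payoff-based rules, when convergence is required with probability one and no bound on the age of information is known.

For two agents the answer is one eighth of the payoff range. For each $\varepsilon>1/8$, a single rule comes to rest at an $\varepsilon$-equilibrium of every game, even if an adversary chooses the delays, provided that updates arrive in order and keep arriving. For $\varepsilon<1/8$ no rule does so. For more agents we assume that information is exchanged by simultaneous broadcasts, and the threshold tends to $1/2$.

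The lower bounds have a simple source. An agent cannot tell a long silence from a stationary environment, so it must eventually play an $\varepsilon$-best reply to whatever it last heard. Infrequent exchanges therefore force every rule along a path of $\varepsilon$-best replies, and such paths can be trapped away from equilibrium.

The main work is to show that the worst traps are already those of $2\times2$ games. We prove that a slack above $1/8$ lets any two reply paths merge, continuously in their starting points. The Lefschetz theorem then places an equilibrium inside every candidate trap. We turn this into a learning rule that needs no time stamps and no knowledge of the payoffs.

Section 2 reviews earlier work. Section 3 builds the model and states the main theorem, Section 4 gives the extremal examples, and Section 5 contains the proofs. Section 6 discusses the scope of the results.

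## 2 Related Work

Automata playing games with random payoffs were analyzed in [Lakshmivarahan and Narendra, 1982]. Oscillations caused by old information are known in computational ecologies [Huberman and Hogg, 1988] and in load balancing [Mitzenmacher, 2000], and our first example is a version of that herd effect. The feedback model comes from [Billard, 1994]. Our condition on ages is the total asynchronism of [Bertsekas and Tsitsiklis, 1989], with in-order delivery added.

Later convergence results under delay or asynchrony use special payoff structure. They cover diagonally concave games [Héliou et al., 2020], zero-sum polymatrix games [Ao et al., 2022; Fujimoto et al., 2025], and quasidominant games [Wang et al., 2025]. Esposito et al. [2026] obtain optimal regret in zero-sum games with arbitrary unknown delays. In their model a player knows which feedback is still missing. Here a gain or loss arrives at every stage, and nothing reveals that it is out of date.

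Without delay, payoff-based random search reaches approximate equilibria in two-player games [Foster and Young, 2006] and in generic games with more players [Germano and Lugosi, 2007; Babichenko, 2012]. Our rule borrows sampling periods and random revision from this work. In the other direction, Hart and Mas-Colell [2006] prove impossibility results for rules with finite recall, and Jaggard et al. [2017] do so for asynchronous, self-independent rules with bounded recall. Our lower bound places no limit on recall. Its confusion of slowness with silence is in the spirit of [Fischer et al., 1985].

Our reply paths are an approximate, mixed-strategy form of weak acyclicity [Young, 1993]. Yongacoglu et al. [2024] show that a path to equilibrium always exists if unsatisfied players may choose any strategy. Aged information removes that freedom, because an agent's experiments can be over before anyone sees them. The sets closed under best replies in [Basu and Weibull, 1991] contain equilibria by convexity. Our sets need not be convex, and we use instead the idea behind asymptotic fixed point theorems [Browder, 1970].

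## 3 The Model

We describe in turn the game, the learning rules, the delays, and the quantity that governs stability.

*Step 1: The Game*

There are $N\ge2$ agents. Agent $k$ has a finite set of at least two actions and a simplex $\Delta_k$ of mixed strategies. A *profile* is a point $p\in\Delta=\prod_k\Delta_k$. A game $G$ assigns to each agent and each action profile a payoff in $[0,1]$, which is the probability of a gain. Let $C^k(p)$ be the vector of gain probabilities of agent $k$'s actions against the other strategies in $p$.

A multi-level game is included by taking an action to be a list of choices, one for each level. An agent may correlate its own levels. On Billard's scale of $\pm1$ payoffs, all our thresholds are doubled.

The *regret* of a strategy $x$ against a vector $u$ is $\rho(x,u)=\max_i u_i-x\cdot u$. The *gap* of $p$ is $\max_k\rho(p_k,C^k(p))$, and $p$ is an *$\varepsilon$-equilibrium* if its gap is at most $\varepsilon$. Write $|x-y|$ for total variation distance and $\|\cdot\|$ for the maximum norm. For vectors $u,v$ with entries in $[0,1]$,

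$$|\rho(x,u)-\rho(y,v)|\le|x-y|+2\|u-v\|,\qquad \|C^k(p)-C^k(q)\|\le\sum_{l\ne k}|p_l-q_l|. \tag{1}$$

*Step 2: Learning Rules*

At stage $t=1,2,\dots$, agent $k$ chooses a strategy $p_k(t)$, draws an action from it, and observes a gain or a loss. A *rule* determines $p_k(t)$ from the agent's own past actions, gains and private randomness. Different agents have independent private randomness. A rule may depend on $k$, on $N$ and on the numbers of actions, but not on the payoffs.

In a *stationary environment* $u$, action $i$ always gains with probability $u_i$. A rule is *$\varepsilon$-accurate* if $\limsup_t\rho(p_k(t),u)\le\varepsilon$ almost surely in every stationary environment with entries in $(0,1)$.

*Step 3: Aged Information*

At stage $t$, the *view* of agent $k$ consists of the strategies $p_l(t-\tau_{kl}(t))$ for $l\neq k$. Its gain probabilities are given by $C^k$ evaluated at this view. Given the strategies and views, the agents' actions and gains are drawn independently.

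A *schedule* is any choice of ages for which $t-\tau_{kl}(t)\in\{1,\dots,t\}$ is nondecreasing and tends to infinity. The ages may be chosen by an adversary who sees the past and the current strategies, but not future random draws. Constant delays are a special case. In a *broadcast schedule*, all views are reset to the current profile at stage 1 and at infinitely many later stages, and are frozen in between.

*Step 4: Reply Paths*

Write $p\to_\varepsilon q$ if $\rho(q_k,C^k(p))\le\varepsilon$ for every $k$. For fixed $p$, the set of such $q$ is convex. An *$\varepsilon$-path* is a sequence $p^0\to_\varepsilon p^1\to_\varepsilon\cdots$. Define

$$\varepsilon^*(G)=\inf\{\varepsilon:\text{ from every profile, some }\varepsilon\text{-path reaches an }\varepsilon\text{-equilibrium}\},$$

and let $\varepsilon_N$ be the supremum of $\varepsilon^*(G)$ over all $N$-agent games.

**Theorem 1.**

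**(a)** *We have $\varepsilon_2=1/8$, and $\varepsilon_N=\frac12-\left(\frac12+o(1)\right)\sqrt{\ln N/N}$ as $N\to\infty$.*

**(b)** *Let $\varepsilon<\varepsilon_N$. Whatever rules the $N$ agents use, there are a game and a deterministic broadcast schedule under which the gap of $p(t)$ has upper limit greater than $\varepsilon$ with positive probability.*

**(c)** *Let $\varepsilon>\varepsilon_N$. There is a rule such that, when all $N$ agents use it, $p(t)$ is almost surely eventually constant and equal to an $\varepsilon$-equilibrium, in every game and under every broadcast schedule. For $N=2$ this holds under every schedule.*

## 4 Examples

Three games give the lower bounds. Each has a *trap*: a nonempty set of profiles that no $\varepsilon$-path leaves and that contains no $\varepsilon$-equilibrium. We use one observation throughout. If every action in some set trails the best action by at least $\gamma$, then a strategy with regret at most $\varepsilon$ gives that set probability at most $\varepsilon/\gamma$.

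*Game 1: Two resources.* Each agent picks one of two resources. Its payoff is $1$ if fewer than half of the other agents pick the same one, $1/2$ if exactly half do, and $0$ otherwise. Let $M=N-1$ and $0<a<1/2$. For $Z$ binomial with parameters $(M,a)$, put

$$\gamma_N(a)=\Pr(Z<M/2)-\Pr(Z>M/2). \tag{2}$$

This is also the total variation distance between $M$ independent bits of mean $a$ and $M$ independent bits of mean $1-a$.

Suppose all agents give probability at least $1-a$ to the same resource. The other resource is then better by at least $\gamma_N(a)$, so the gap is at least $(1-a)\gamma_N(a)$. If $\varepsilon\le a\gamma_N(a)$, then at the next step of an $\varepsilon$-path all agents give probability at least $1-a$ to the other resource. These profiles form a trap, and

$$\varepsilon_N\ge a\,\gamma_N(a). \tag{3}$$

For $N=2$ we have $\gamma_2(a)=1-2a$, and $a=1/4$ gives $\varepsilon_2\ge1/8$. In this case the agents have identical payoffs.

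*Game 2: Matching pennies.* One agent gains when the two actions agree, and the other gains when they differ. Consider the profiles in which each agent gives some action probability at least $3/4$. No $1/8$-path leaves this set, and its gaps are at least $3/8$. Thus $\varepsilon^*\ge1/8$ for a zero-sum game as well.

*Game 3: Coalition formation.* In the first game of [Billard, 1994], each agent states a preference between matrices $\mathbf A$ and $\mathbf B$ and picks action 1 or 2. Both gain if both choose $(\mathbf A,1)$. Both also gain if both pick action 2 and at least one prefers $\mathbf B$. Otherwise both lose.

Against probability at least $3/4$ on $(\mathbf A,1)$, that same choice leads all others by at least $1/2$. Against probability at least $3/4$ on action 2, the choice $(\mathbf B,2)$ leads both choices with action 1 by at least $1/2$. Agents who start in these two positions exchange them forever along any $1/8$-path, with gap at least $3/8$. Again $\varepsilon^*\ge 1/8$.

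## 5 Analysis

Steps 1 and 2 prove part (a) of Theorem 1, Step 3 proves part (b), and Steps 4 to 6 prove part (c).

*Step 1: Merging Two Paths*

Call $\varepsilon_0$ *sufficient* for $N$ agents if either of the following holds:

- $N=2$ and $\varepsilon_0>1/8$;
- $0<\varepsilon_0<1/2$ and $\gamma_N(\varepsilon_0)\le2\varepsilon_0$.

For every $\eta>0$ there is a continuous $f:\Delta\to\Delta$ with $p\to_\eta f(p)$ for all $p$, for example the logit reply at low temperature. We call such a map an *$\eta$-reply map*.

**Lemma 1.** *Let $\varepsilon_0$ be sufficient and $\varepsilon_1>\varepsilon_0$. In every $N$-agent game there are an integer $L$ and continuous maps $U^j,V^j:\Delta\times\Delta\to\Delta$, $0\le j\le L$, with the following property. For all $p,q$, the sequences $U^j(p,q)$ and $V^j(p,q)$ are $\varepsilon_1$-paths starting at $p$ and $q$ respectively, and $U^L(p,q)=V^L(p,q)$.*

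*Proof.* Let $\eta=(\varepsilon_1-\varepsilon_0)/2$ and let $f$ be an $\eta$-reply map. We first construct one step from a pair $p,q$ that is known to satisfy $\|C^k(p)-C^k(q)\|\le g$ for all $k$, where $g>0$ is a constant. Put $h=\min(1,2\varepsilon_0/g)$.

For agent $k$, write $u=C^k(p)$, $v=C^k(q)$, $x=f_k(p)$ and $y=f_k(q)$. Let

$$r=(x-y)\cdot u+2\eta,\qquad s=(y-x)\cdot v+2\eta .$$

Both numbers are positive, and $r+s=(x-y)\cdot(u-v)+4\eta\le2g+4\eta$. Move the two replies toward each other by setting

$$p'_k=x+\frac{hs}{r+s}(y-x),\qquad q'_k=y+\frac{hr}{r+s}(x-y). \tag{4}$$

These strategies are continuous in $(p,q)$. Both $\rho(p'_k,u)$ and $\rho(q'_k,v)$ are at most

$$\eta+\frac{hrs}{r+s}\le\eta+\frac{h(r+s)}4\le\varepsilon_0+2\eta=\varepsilon_1 .$$

Moreover $p'_k-q'_k=(1-h)(x-y)$, so $|p'_k-q'_k|\le1-h$. In particular, the paths merge if $g\le2\varepsilon_0$.

Let $N=2$ and $\varepsilon_0>1/8$, and start with $g=1$. While $g>2\varepsilon_0$, inequality (1) lets us repeat the step with $g'=1-2\varepsilon_0/g$. Since

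$$g-g'=g+\frac{2\varepsilon_0}{g}-1\ge\sqrt{8\varepsilon_0}-1>0, \tag{5}$$

the paths merge after a fixed number of steps.

In the other case, begin instead with $p'_k=(1-\varepsilon_0)x+\varepsilon_0y$ and $q'_k=\varepsilon_0x+(1-\varepsilon_0)y$. The regrets are at most $\varepsilon_0+\eta$. In both new profiles, each agent uses an independent bit to choose between its two strategies $x$ and $y$. The bits have mean $\varepsilon_0$ in one profile and $1-\varepsilon_0$ in the other. Hence $\|C^k(p')-C^k(q')\|\le\gamma_N(\varepsilon_0)\le2\varepsilon_0$, and one application of (4) merges the paths. ∎

*Step 2: Reaching an Equilibrium*

Merging with a path that starts at an equilibrium is not enough, because that path is pulled away from the equilibrium. The continuity in Lemma 1 supplies what is missing.

We use the Lefschetz fixed point theorem [Hatcher, 2002, Theorem 2C.3]. It states that a continuous self-map $f$ of a compact polyhedron has a fixed point if the alternating sum of its traces on rational homology is nonzero.

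**Theorem 2.** *Let $\varepsilon$ exceed a number $\varepsilon_0$ that is sufficient for $N$ agents. In every $N$-agent game, from every profile, a finite $\varepsilon$-path leads to an exact Nash equilibrium. For two agents this holds for every $\varepsilon>1/8$.*

*Proof.* Fix $\varepsilon_1\in(\varepsilon_0,\varepsilon)$ and a starting profile. Let $W$ be the set of profiles reachable from it in one or more steps, with all regrets strictly below $\varepsilon$. The set $W$ is nonempty and open in $\Delta$. By continuity of regret,

$$p\in\overline W\ \text{ and }\ p\to_{\varepsilon_1}q\quad\Longrightarrow\quad q\in W. \tag{6}$$

Let $0<\eta\le\varepsilon_1$ and let $f$ be any $\eta$-reply map. By (6), $f(\overline W)$ is a compact subset of $W$. Triangulate $\Delta$ finely, and let $K$ be the union of the closed simplices that meet $f(\overline W)$. Then $K$ is a compact polyhedron with $f(W)\subseteq K\subseteq W$.

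Suppose $\varphi,\psi:K\to W$ are continuous and $\varphi(p)\to_{\varepsilon_1}\psi(p)$ for all $p$. Reply sets are convex, so by (6) the segment from $f(\varphi(p))$ to $\psi(p)$ lies in $W$. Thus $\psi$ is homotopic to $f\circ\varphi$ as a map into $W$.

Fix $z\in K$ and take the maps of Lemma 1. By (6), $U^j(\cdot,z)$ and $V^j(\cdot,z)$ send $K$ into $W$. Since $f(W)\subseteq W$, induction on $j$ gives homotopies in $W$

$$U^j(\cdot,z)\simeq f^j|_K,\qquad V^j(\cdot,z)\simeq\text{the constant map with value }f^j(z).$$

As $U^L=V^L$, the map $f^L|_K$ is homotopic in $W$ to a constant. Composing this homotopy with $f$ shows that $(f|_K)^{L+1}$ is homotopic to a constant within $K$.

Therefore $f|_K$ acts nilpotently on the reduced homology of $K$, and all its traces there vanish. Its Lefschetz number is $1$, so it has a fixed point. This point is an $\eta$-equilibrium in $W$.

The set $W$ does not depend on $\eta$. Letting $\eta\to0$ along a subsequence gives an exact equilibrium $p^*\in\overline W$. Finally $p^*\to_0p^*$, so $p^*\in W$ by (6). ∎

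*Proof of Theorem 1(a).* Theorem 2 and (3) give $\varepsilon_2=1/8$.

For large $N$, put $M=N-1$, $c=\kappa\sqrt{\ln M/M}$ and $a=\frac12-c$. If $\kappa=1/2$, Hoeffding's inequality gives $1-\gamma_N(a)\le2e^{-2Mc^2}=2M^{-1/2}$. By (3), $\varepsilon_N\ge\frac12-c-M^{-1/2}$.

If $0<\kappa<1/2$, the normal approximation to binomial tails [Feller, 1968, Section VII.6] gives

$$1-\gamma_N(a)\ge\Pr(Z>M/2)=M^{-2\kappa^2+o(1)}.$$

This exceeds $2c$ for large $M$. Then $a$ is sufficient, and Theorem 2 gives $\varepsilon_N\le\frac12-c$. ∎

*Step 3: Instability Below the Threshold*

**Theorem 3.** *Let all payoffs of $G$ lie in $(0,1)$, let $\varepsilon<\varepsilon'<\varepsilon^*(G)$, and let every agent use an $\varepsilon$-accurate rule. There is a deterministic broadcast schedule $1<T_1<T_2<\cdots$ such that, with positive probability, every profile $p(T_j)$ has gap greater than $\varepsilon'$.*

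*Proof.* Fix a deterministic schedule up to a finite time $T$. Consider the joint law of the agents' private randomness and their histories before $T$. It has the same null sets as the law obtained by placing the agents in separate stationary environments with entries in $(0,1)$. Indeed, the likelihood ratio is a finite product of ratios of positive gain or loss probabilities.

Suppose there is a broadcast at $T$ and none afterward. We claim that, almost surely,

$$p(T)\to_{\varepsilon'}p(t)\quad\text{for all large }t. \tag{7}$$

For agent $k$, condition on the other agents' private randomness and their histories before $T$. This fixes $u=C^k(p(T))$. The conditional law of agent $k$'s randomness and past is absolutely continuous with respect to its law in the stationary environment $u$. From $T$ onward, the agent is in that environment. Accuracy now gives (7).

Choose a profile $p^0$ from which no $\varepsilon'$-path reaches an $\varepsilon'$-equilibrium. In the separate stationary environments $C^k(p^0)$, accuracy gives a time $T_1>1$ at which $p^0\to_{\varepsilon'}p(T_1)$ has positive probability. By the first paragraph, this event has some probability $\beta>0$ in $G$.

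Given $T_1,\dots,T_j$, use (7) to choose a deterministic $T_{j+1}>T_j$ such that $p(T_j)\to_{\varepsilon'}p(T_{j+1})$ fails with probability at most $\beta2^{-j-1}$. A broadcast at $T_{j+1}$ does not affect $p(T_{j+1})$. With probability at least $\beta/2$, the sequence $p^0,p(T_1),p(T_2),\dots$ is an $\varepsilon'$-path, and so contains no $\varepsilon'$-equilibrium. ∎

*Proof of Theorem 1(b).* Take $G$ with $\varepsilon^*(G)>\varepsilon$. Replacing each payoff $d$ by $\eta+(1-2\eta)d$ multiplies $\varepsilon^*$ by $1-2\eta$, so we may assume that the payoffs lie in $(0,1)$. If all the rules for these action sets are $\varepsilon$-accurate, apply Theorem 3. Otherwise the rules already fail in a game where each payoff depends only on the agent's own action. ∎

*Remark.* Suppose the rules are $\varepsilon$-accurate for all numbers of actions, and $\varepsilon<a\gamma_N(a)$. Then the probability of failure can be made arbitrarily close to one. Give each agent $\ell$ actions in a slightly rescaled Game 1. Let the action of least expected initial probability represent one resource, and let all other actions represent the other resource. By Markov's inequality, $p(1)$ is in the trap with probability at least $1-N/(a\ell)$. By (7), the broadcasts can be spaced so that the chance of escaping at any of them is as small as we wish.

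*Step 4: A Stable Rule*

The rule has parameters $\varepsilon$ and $\delta$, with $0<27\delta<\varepsilon$. From now on, $\varepsilon'=\varepsilon-27\delta$.

Agent $k$ first draws a finite *net* $P_k$. It fixes a finite set within $\delta/(2N)$ of every strategy. For each point of that set, it draws two strategies independently and uniformly from within distance $\delta/(2N)$. Almost surely the net points are distinct and fully mixed, and every strategy has at least two net points within $\delta/N$. We condition on the nets below.

The agent starts at any net point, with a stored vector $v=0$ and a counter $m=1$. Time is divided into *blocks*, and block $n$ consists of three *windows* of $n^3$ stages each. The strategy $p_k$ is constant during a block. In each window the agent estimates the gain probability of action $i$ by the average of $\mathbf 1\{\text{action }i\text{ and a gain}\}/p_{k,i}$, truncated at $1$.

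At the end of a block the agent puts $\sigma=\delta/m$ and tosses a fair coin. It *responds* if all of the following hold:

1. its three estimated vectors are pairwise within $2\sigma$;
2. the third estimate differs from $v$ by more than $9\sigma$;
3. the coin shows heads.

To respond, it replaces $v$ by the third estimate and increases $m$ by one. It then draws its next strategy uniformly from the *candidates*

$$\{x\in P_k:\rho(x,v)\le\varepsilon-18\delta\}.$$

This set is nonempty by (1). The strategy drawn may equal the old one.

Call block $n$ *good* if every estimate in it is within $\delta/n$ of the average of the true gain vectors over its window. Note that $\delta/n\le\sigma$. Call $u$ a *reading* of a response if the block is good and the agent's true gain vector equals $u$ throughout one of the three windows.

**Lemma 2.** *Under any schedule, the following hold almost surely.*

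**(a)** *All but finitely many blocks are good.*

**(b)** *After a response with reading $u$, we have $\|v-u\|\le3\sigma$. Every net point $x$ with $\rho(x,u)\le\varepsilon-24\delta$ is a candidate at that response.*

**(c)** *Two consecutive responses of an agent have no reading in common.*

**(d)** *If there are finitely many responses in all, the final profile is an $\varepsilon$-equilibrium.*

*Proof.* (a) Let $\pi>0$ be the least coordinate of any net point. By the Azuma–Hoeffding inequality, a given coordinate of an estimate in block $n$ errs by more than $\delta/n$ with probability at most $2e^{-2n\pi^2\delta^2}$. Apply the Borel–Cantelli lemma.

(b) One estimate is within $\sigma$ of $u$, and the third estimate is within $2\sigma$ of that one. The second claim follows from (1).

(c) The earlier tolerance is at most twice the later tolerance $\sigma$. A common reading would put the two stored vectors within $9\sigma$ of each other, contrary to condition 2.

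(d) All views eventually equal the final profile $p$, so condition 1 holds in all late blocks. Heads occurs infinitely often, so condition 2 fails infinitely often. Hence $\|C^k(p)-v\|\le9\delta$. The inequality $\rho(p_k,v)\le\varepsilon-18\delta$ holds at all times, and (1) finishes the proof. ∎

In a stationary environment, (a) and (c) allow only finitely many responses. The proof of (d) then shows that the rule is $\varepsilon$-accurate.

We also record how reply paths are rounded to the nets. Suppose $p\to_{\varepsilon'}q$. Let $x$ be within $\delta/N$ of $q_k$, and let $\tilde p_l$ be within $\delta/N$ of $p_l$ for every $l$ on which $C^k$ depends. By (1),

$$\rho(x,C^k(\tilde p))\le\varepsilon'+3\delta=\varepsilon-24\delta. \tag{8}$$

*Step 5: Two Agents, Any Schedule*

The adversary can skip a strategy, or blend several strategies within one window. We show that it can disturb the responses in these ways only finitely often.

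**Theorem 4.** *Let $G$ have two agents and $\varepsilon^*(G)<\varepsilon'$. Under every schedule, agents using the rule almost surely make finitely many responses.*

*Proof.* Let *epoch* $m$ of an agent be the period between its $m$th response and the next, starting with epoch $0$. Let $z_k(m)$ be agent $k$'s strategy in epoch $m$. At each stage an agent views one epoch of the other, and the index of that epoch never decreases.

*Labels.* Call a response in a good block *clean* if a single epoch is viewed throughout some window, and label the response with such an epoch. If the response is not clean, the viewed index rises at least three times during the block. In that case, label it with one plus the index viewed at the start of the block. Let $\lambda_k(m)$ be the label of agent $k$'s $m$th response. It is defined for all large $m$ for which that response occurs.

Each label lies between the first and last indices viewed in its block. Consecutive clean responses have different labels, by Lemma 2(c). The label of an unclean response exceeds the preceding label, and is at least two below the following label. So the labels increase strictly, and they increase by at least two after an unclean response.

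Suppose one agent responds infinitely often. Its labels are unbounded, so the other agent also responds infinitely often. Both sequences $\lambda_k(m)-m$ are eventually nondecreasing.

Let $e=\lambda_1(m)$. Agent 2 made response $e$ before agent 1 made response $m$, so $\lambda_2(e)<m$. That is,

$$(\lambda_1(m)-m)+(\lambda_2(e)-e)<0 .$$

Since $e\to\infty$ with $m$, both sequences are bounded. Hence there are random integers $c_1,c_2$ such that

$$\lambda_k(m)=m+c_k\quad\text{for all large }m. \tag{9}$$

In particular, all late responses are clean.

*A common target.* An $\varepsilon'$-path from $(x,y)$ splits into two chains of alternating replies, one starting at $x$ and one at $y$. Say that a strategy *leads to* an $\varepsilon'$-equilibrium $(x^*,y^*)$ if such a chain runs from it to $x^*$ or to $y^*$. The chain can then be continued to the other component.

One $\varepsilon'$-equilibrium serves all net points, as the following induction shows. Suppose some net points lead to $(x^*,y^*)$, and let $z$ be another one, say of agent 1. An $\varepsilon'$-path from $(z,y^*)$ reaches an $\varepsilon'$-equilibrium. Both $z$ and all the earlier points lead to this equilibrium.

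Round the final equilibrium to net points $(x^\circ,y^\circ)$. Draw an arrow from a net point $z$ to a net point $z'$ of the other agent if the regret of $z'$ against $z$ is at most $\varepsilon-24\delta$. By (8), there are arrows in both directions between $x^\circ$ and $y^\circ$, and every net point has a directed path to this pair. Let its *rank* be the length of a shortest such path, and let $R$ be the largest rank.

*A run of favorable draws.* We may generate the draws in advance. For each $k$, each $m$ and each nonempty $S\subseteq P_k$, take an independent uniform element $X_k(m,S)$ of $S$. It is used if $S$ is the candidate set at agent $k$'s $m$th response.

Call $m$ *favorable* if $X_k(m,S)$ has least rank in $S$ for both $k$ and all $S$. These events are independent and have the same positive probability. Almost surely, arbitrarily long runs of favorable indices occur arbitrarily late.

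For large favorable $m$, equation (9) and Lemma 2(b) give

$$\operatorname{rank}z_k(m)\le\max\{0,\ \operatorname{rank}z_{3-k}(m+c_k)-1\}.$$

Iterating, $z_k(m)$ has rank zero whenever $m$ lies in a late run and is more than $R\max_k|c_k|$ from its ends. Thus $z_2(m)=z_2(m+1)=y^\circ$ for arbitrarily large $m$. By (9), two consecutive responses of agent 1 then have a common reading. This contradicts Lemma 2(c). ∎

Theorems 3 and 4 also settle each two-agent game with payoffs in $(0,1)$ separately. If $\varepsilon>\varepsilon^*(G)$, some $\varepsilon$-accurate rules almost surely settle at an $\varepsilon$-equilibrium of $G$ under every schedule. If $\varepsilon<\varepsilon^*(G)$, none do.

*Step 6: Many Agents, Broadcast Schedules*

**Theorem 5.** *Let $\varepsilon_N<\varepsilon'$. In every $N$-agent game and under every broadcast schedule, agents using the rule almost surely make finitely many responses.*

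*Proof.* The profile is constant during a block, so each view changes at most once in it. Every response in a good block therefore has a reading, which is a value of $C^k$ at a net profile.

There are finitely many such values. Suppose that the tolerance at an agent's last response was less than $1/16$ of the distance between any two of them, and that this response was in a good block. Its reading is then unique. In a later good block with constant gain vector $u$, the third estimate is within $7\sigma$ of $v$ if $u$ is that reading. Otherwise it is more than $9\sigma$ from $v$. Hence, in such a block,

$$\text{the agent responds exactly when its coin shows heads and }u\text{ differs from its last reading.} \tag{10}$$

Fix a nonempty set $I$ of agents, net strategies for the agents outside $I$, and a block index $n_0$. Let $E$ be the event that all agents in $I$ respond infinitely often and that, from block $n_0$ on, the following hold:

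- all blocks are good;
- the agents outside $I$ keep the given strategies;
- the hypothesis on the last response used for (10) holds for every agent in $I$.

Up to a null set, countably many such events cover the event of infinitely many responses. It suffices to prove $\Pr(E)=0$.

*Influence.* Keep the outside strategies fixed. Say that $l\in I$ *influences* $k\in I$ if the polynomial map $C^k$ depends on $p_l$. If two net profiles differ at an agent who influences $k$, they give different values of $C^k$. Indeed, given the outside nets, the difference is a nonzero polynomial map of independent net points that have densities. There are finitely many cases, so almost every choice of nets has this property in all of them.

Choose a strongly connected component $J$ of the influence graph that no agent in $I\setminus J$ influences. The agents of $J$ play a game among themselves. Padding it with irrelevant agents shows that its threshold $\varepsilon^*$ is at most $\varepsilon_N$.

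*Rounds.* Starting from any broadcast after block $n_0$, we prescribe a bounded number of coin tosses and draws in $J$ that are incompatible with $E$. We reason on $E$ throughout.

A *round* begins at a broadcast, in block $n$ say, when the profile is $p$. An agent $k\in J$ is *due* if $C^k(p)$ differs from its last reading. Prescribe tails for all of $J$ at the end of block $n$, and heads at the end of block $n+1$.

The gain vectors in $J$ are then constant during block $n+1$, whatever broadcasts occur. By (10), exactly the due agents respond. Nobody in $J$ responds again before the first broadcast after block $n+1$, and that broadcast begins the next round. The agents due in the next round are exactly those influenced by an agent whose strategy changed.

Let $S_r$ be the set of due agents in round $r$. If some $S_r$ is empty, then by (10) nobody in $J$ ever responds again, and $E$ fails. This happens by the second round if $|J|=1$. Assume therefore that $|J|\ge2$ and $S_0\ne\emptyset$.

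Until the last round, we prescribe that every due agent changes its strategy. This is possible because each desired strategy has two net points within $\delta/N$. Then $S_{r+1}$ is the set of out-neighbors of $S_r$ in $J$.

By the cyclic decomposition of a strongly connected graph, there is an $r_0$, depending only on the graph, such that $S_r$ is a nonempty union of cyclic classes for all $r\ge r_0$. From then on, every agent that influences a member of $S_{r+1}$ belongs to $S_r$. Also, every agent of $J$ is due at least once in any $|J|$ consecutive rounds.

*The prescribed draws.* Before round $r_0$, each due agent draws a net point within $\delta/N$ of a best action. Let $q^0$ be the profile of $J$ at the start of round $r_0$. Choose an $\varepsilon'$-path $q^0,\dots,q^L$ that ends at an $\varepsilon'$-equilibrium, and put $q^j=q^L$ for $j>L$. The length $L$ is bounded, since $q^0$ ranges over a finite set.

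In round $r_0+j$, each due agent $k$ draws a net point within $\delta/N$ of $q^{j+1}_k$. The agents that influence $k$ are within $\delta/N$ of $q^j$. This is immediate for $j=0$, and for $j>0$ they were due in the preceding round. By (8) and Lemma 2(b), the prescribed point is a candidate.

After $L+|J|$ such rounds, every agent of $J$ is within $\delta/N$ of $q^L$. In one last round, each due agent draws its current strategy, which is a candidate by (8). Nobody is due in the following round, and $E$ fails.

The number of prescribed tosses and draws is bounded, and each has conditional probability bounded below. So there is a constant $\theta>0$ such that, at every broadcast after block $n_0$, the conditional probability of $E$ given the past is at most $1-\theta$. By Lévy's zero-one law, these conditional probabilities converge almost surely to the indicator of $E$. Hence $\Pr(E)=0$. ∎

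*Proof of Theorem 1(c).* Choose $\delta>0$ with $\varepsilon-27\delta>\varepsilon_N$. Apply Theorem 4 if $N=2$ and Theorem 5 otherwise, and then apply Lemma 2(d). ∎

## 6 Conclusions

The conflict between accuracy and stability that Billard observed cannot be removed by any payoff-based rule when the age of information is unknown. Its cost is nevertheless bounded independently of the numbers of actions and levels. Two agents must give up one eighth of the payoff range, and any larger allowance is enough. Matching pennies and Billard's coalition game both have $\varepsilon^*=1/8$, the largest possible value. In large systems with broadcasts the cost approaches one half.

The lower bounds concern guarantees that hold with probability one. The destabilizing schedule depends on the rules, and its ages may be unbounded. We therefore claim no such barrier for a fixed constant delay, or for agents who can read time stamps. The stable rule is a random search, and we give no bound on its convergence time.

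Three questions remain open: the numerical value of $\varepsilon_N$ for fixed $N\ge3$, the threshold when three or more agents have separate delays on each link, and the threshold when updates can arrive out of order.

## References

[Ao et al., 2022] R. Ao, S. Cen, and Y. Chi. Asynchronous gradient play in zero-sum multi-agent games. arXiv:2211.08980.

[Babichenko, 2012] Y. Babichenko. Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior*, 76.

[Basu and Weibull, 1991] K. Basu and J. Weibull. Strategy subsets closed under rational behavior. *Economics Letters*, 36.

[Bertsekas and Tsitsiklis, 1989] D. Bertsekas and J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

[Billard, 1994] E. Billard. Learning in multi-level stochastic games with delayed information. *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*. Posted on arXiv in 2013.

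[Browder, 1970] F. Browder. Asymptotic fixed point theorems. *Mathematische Annalen*, 185.

[Esposito et al., 2026] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang. Optimal learning in games with arbitrary delays: best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773.

[Feller, 1968] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume I, third edition. Wiley.

[Fischer et al., 1985] M. Fischer, N. Lynch, and M. Paterson. Impossibility of distributed consensus with one faulty process. *Journal of the ACM*, 32.

[Foster and Young, 2006] D. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1.

[Fujimoto et al., 2025] Y. Fujimoto, K. Abe, and K. Ariu. Learning from delayed feedback in games via extra prediction. arXiv:2509.22426.

[Germano and Lugosi, 2007] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60.

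[Hart and Mas-Colell, 2006] S. Hart and A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*, 57.

[Hatcher, 2002] A. Hatcher. *Algebraic Topology*. Cambridge University Press.

[Héliou et al., 2020] A. Héliou, P. Mertikopoulos, and Z. Zhou. Gradient-free online learning in games with delayed rewards. arXiv:2006.10911.

[Huberman and Hogg, 1988] B. Huberman and T. Hogg. The behavior of computational ecologies. In *The Ecology of Computation*. North-Holland.

[Jaggard et al., 2017] A. Jaggard, N. Lutz, M. Schapira, and R. Wright. Dynamics at the boundary of game theory and distributed computing. *ACM Transactions on Economics and Computation*, 5. arXiv:1509.02955.

[Lakshmivarahan and Narendra, 1982] S. Lakshmivarahan and K. Narendra. Learning algorithms for two-person zero-sum stochastic games with incomplete information: a unified approach. *SIAM Journal on Control and Optimization*, 20.

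[Mitzenmacher, 2000] M. Mitzenmacher. How useful is old information? *IEEE Transactions on Parallel and Distributed Systems*, 11.

[Wang et al., 2025] Z. Wang, X. Yi, M. Zavlanos, and K. Johansson. First- and zeroth-order learning in asynchronous games. arXiv:2508.09111.

[Yongacoglu et al., 2024] B. Yongacoglu, G. Arslan, L. Pavel, and S. Yüksel. Paths to equilibrium in games. arXiv:2403.18079.

[Young, 1993] H. P. Young. The evolution of conventions. *Econometrica*, 61.
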